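# Condition-free iteration bounds for nonmonotone BFGS started below the Hessian of a self-concordant function

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the BFGS method minimizes a strictly convex quadratic in $n$ variables within $n$ iterations, whatever its condition number. We show that independence of conditioning survives Armijo backtracking, with a monotone or an averaged nonmonotone rule, provided that the initial matrix $B_0$ does not exceed the Hessian at the starting point. Under this proviso, for every standard self-concordant function with positive definite Hessian and finite initial gap $\Delta$, accuracy $\epsilon$ is reached in $O(n+n^2\Delta+\ln(1/\epsilon))$ iterations. The constant depends only on the line search parameters. For the monotone rule, a superlinear rate starts after $O(n+n^2\Delta)$ iterations. For a strictly convex quadratic with Hessian $A$ and any positive definite $B_0$, we prove a bound of conjugate gradient type in which the $m$ largest eigenvalues of $B_0^{-1}A$ cost $3m$ iterations, however large they are. These bounds count iterations and gradient evaluations. The number of function evaluations still depends on conditioning.

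**Keywords:** unconstrained optimization; BFGS method; nonmonotone line search; self-concordance; iteration complexity

**AMS Subject Classifications:** 90C53; 90C25; 65K05

## 1. Introduction

This article concerns the problem

$$\min f(x),\qquad x\in\mathbf R^n,$$

where $f$ is convex and smooth on its open domain. We write $g$ and $G$ for the gradient and Hessian, $f_k,g_k,G_k$ for values at $x_k$, and $f_*=\inf f$. The BFGS method sets $x_{k+1}=x_k+\alpha_kd_k$ with $d_k=-B_k^{-1}g_k$, and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{1}$$

On a strictly convex quadratic with exact line searches, it reproduces the preconditioned conjugate gradient method and stops within $n$ iterations [12]. The symmetric rank-one method, when well defined, and Broyden's method terminate finitely on quadratics without line searches [7,14]. BFGS in general does not.

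Practical line searches are far from exact. Grippo et al. [8] allowed $f$ to increase, and Zhang and Hager [20] compared trial values with an average of past values. Ahookhosh, Amini and Bahrami [1] combined the average $D_k$ of Gu and Mo [9] with a further relaxation:

$$f(x_k+\alpha d_k)\le D_k+\sigma\alpha\,[\,g_k^Td_k+\gamma\|g_k\|^2\,]. \tag{2}$$

Their aim was to save iterations and evaluations, and their experiments use BFGS directions. Their theory assumes uniform bounds on $B_k$ and $d_k$, so it does not say how many iterations this method needs.

Explicit bounds for BFGS have appeared since. Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and $M$-Lipschitz Hessian, and let $\kappa=L/\mu$.

- For unit steps and $B_0=LI$, Rodomanov and Nesterov [18] proved a local superlinear rate starting after $O(n\ln\kappa)$ iterations.
- For backtracking and $\mu I\preceq B_0\preceq LI$, Rodomanov [17] proved a global linear rate with constant $\kappa^2$, after a preliminary phase of length $O(n\ln\kappa)$.
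- For Armijo–Wolfe steps and $B_0=\mu I$, Jin et al. [10] proved the rate $(O(N')/k)^k$. Here $N'=(1+C_0)n\ln\kappa+C_0\kappa$ and $C_0=M\mu^{-3/2}\sqrt{2(f_0-f_*)}$.

Related bounds cover strongly self-concordant functions [11] and smooth convex functions [5]. These analyses descend from the trace and determinant arguments of Powell [15] and Byrd and Nocedal [4]. They pay the logarithm of every factor by which $B_0$ underestimates the curvature.

Table 1 of [1] suggests that this price is not paid in iterations. On the quadratic POWER, with $n=1000$, $\kappa=10^6$ and $B_0=I\preceq G$, all four line searches take between 1009 and 1011 iterations, whereas $n\ln\kappa\approx13{,}800$. Powell [16] had observed, for unit steps in two variables, that BFGS repairs small eigenvalues much more easily than large ones.

We prove that the cost in iterations of underestimating the curvature is bounded independently of the size of the error. The following results hold for BFGS with rule (2), where $\gamma$ is capped as in Algorithm 2.1.

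- Let $f$ be standard self-concordant with $G\succ0$ and $\Delta=f_0-f_*<\infty$. If $0\prec B_0\preceq G_0$, then $O(n+n^2\Delta+\ln(1/\epsilon))$ iterations give $f_k-f_*\le\epsilon$. For logarithmic barriers of polyhedra, $n^2\Delta$ improves to $n\Delta$. As in the classical bound for Newton's method [13], no condition number appears.
- Under the same assumptions, the monotone rule has the rate $(O(n+n^2\Delta)/k)^k$. On quadratics the rate is $(O(n)/k)^k$.
- On a strictly convex quadratic, for any $B_0\succ0$, the method satisfies an analogue of the conjugate gradient bound for outlying eigenvalues [3]. Each large outlier delays the bound by three iterations.

The proofs replace $\det B_k$ by shifted determinants $\det(B_k+tG)$, which do not degenerate as eigenvalues of $B_k$ tend to zero. A shifted determinant can overlook a poor step. The key point is that such a step is then exposed at the next iteration.

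Section 2 describes the algorithm and the identities behind this argument. Section 3 proves the global bound, and Section 4 the faster rates. Section 5 treats function evaluations and returns to the data of [1]. Section 6 concludes.

## 2. The nonmonotone BFGS algorithm

We make the following assumptions, with $\|v\|_x=(v^TG(x)v)^{1/2}$.

**(H1)** $f$ is bounded below and standard self-concordant, with $G(x)\succ0$. Thus $f$ is $C^3$ on an open convex domain, tends to $+\infty$ at its boundary, and satisfies $|D^3f(x)[v,v,v]|\le2\|v\|_x^3$. Outside the domain, $f=+\infty$.

**(H2)** The number $\nu\ge1$ is such that the nuclear norm of $G(x)^{-1/2}\,DG(x)[v]\,G(x)^{-1/2}$ is at most $2\nu\|v\|_x$ for all $x$ and $v$.

Let $\lambda_k=(g_k^TG_k^{-1}g_k)^{1/2}$ be the Newton decrement. We use three standard consequences of (H1) [13, Section 5.1]:

$$|D^3f(x)[v,w,w]|\le2\|v\|_x\|w\|_x^2, \tag{3}$$

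$$f(x+v)\le f(x)+g(x)^Tv+\frac{\|v\|_x^2}{2(1-\|v\|_x)}\quad\text{if }\|v\|_x<1, \tag{4}$$

$$\frac{\lambda_k^2}{2(1+\lambda_k)}\le f_k-f_*,\qquad\text{and}\qquad f_k-f_*\le\lambda_k^2\ \text{ if }\lambda_k\le\tfrac12. \tag{5}$$

*Remark 1* By (3), (H2) always holds with $\nu=n$. Suppose that $f$ is a convex quadratic or linear function plus $-\sum_i\ln(c_i-w_i^Tx)$. Let $F$ have rows $w_i^T/(c_i-w_i^Tx)$, and put $U=FG^{-1/2}$. The matrix in (H2) is $2U^T\mathrm{diag}(Fv)U$, where $\|U\|\le1$ and $\|Fv\|\le\|v\|_x$. Its Frobenius norm is at most $2\|v\|_x$, so $\nu=\sqrt n$ is admissible.

**Algorithm 2.1**

(i) **Initialization.** Choose $x_0$ in the domain, $B_0\succ0$, $\rho\in(0,1)$, $\sigma\in(0,\frac12)$ and $\eta\in[0,1)$. Set $D_0=f_0$ and $k=0$.

(ii) **Stopping test.** If $g_k=0$, stop.

(iii) **Direction and steplength.** Put $d_k=-B_k^{-1}g_k$ and $b_k=-g_k^Td_k$. Choose $\gamma_k\in[0,\,b_k/(2\|g_k\|^2)]$. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ satisfying (2) with $\gamma=\gamma_k$. Set $x_{k+1}=x_k+\alpha_kd_k$.

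(iv) **Update.** Choose $\eta_k\in[0,\eta]$ and set $D_{k+1}=f_{k+1}+\eta_k(D_k-f_{k+1})$. Compute $B_{k+1}$ by (1), increase $k$ and return to (ii).

This is the method of [1] with BFGS directions, for which its initial trial step $-g_k^Td_k/d_k^TB_kd_k$ equals one. The cap on $\gamma_k$ is a computable substitute for the requirement in [1] that $\gamma$ lie below a uniform lower bound on $b_k/\|g_k\|^2$. The choice $\gamma_k=0$ includes the Armijo rule and the backtracking rule of [20] with $\eta_{\max}<1$.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and **depend only on $\sigma,\rho,\eta$**. They may change from line to line. The lemmas refer to iterations that are carried out. If the algorithm stops, we repeat its last point, and the subsequent error bounds are trivial. Define

$$\beta_k=f_{k+1}-f_k+\alpha_kb_k\ge0.$$

**Lemma 2.1** *Under (H1), Algorithm 2.1 is well defined, and any trial step with $f(x_k+\alpha d_k)\le f_k-\sigma\alpha b_k$ satisfies (2). Moreover, $f_{k+1}\le D_{k+1}\le D_k$ and*

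$$D_k-D_{k+1}\ge(1-\eta)(D_k-f_{k+1}),\qquad D_k-f_{k+1}\ge\tfrac\sigma2\alpha_kb_k, \tag{6}$$

$$\sum_{k\ge j}(\alpha_kb_k+\beta_k)\le C(D_j-f_*). \tag{7}$$

*Proof* The right side of (2) is $D_k-\sigma_k\alpha b_k$ with $\sigma_k\in[\sigma/2,\sigma]$. Suppose that $B_k\succ0$ and $f_k\le D_k$. Then every Armijo step satisfies (2), so the search terminates. Step (iv) gives (6) and $f_{k+1}\le D_{k+1}\le D_k$. Since $y_k^Ts_k>0$, we have $B_{k+1}\succ0$, which completes the induction. Summing (6) bounds $\sum\alpha_kb_k$. The differences $f_{k+1}-f_k$ telescope to at most $D_j-f_*$, which gives (7). ■

Let $J_k=\int_0^1G(x_k+\xi s_k)\,d\xi$, so that $y_k=J_ks_k$. Put

$$q_k=\frac{b_k}{d_k^TJ_kd_k},\qquad z_k=y_k^Ts_k=\frac{\alpha_k^2b_k}{q_k},$$

$$\omega_k=\big(\sqrt{z_k}-\sqrt{q_kb_k}\big)^2=z_k-2\alpha_kb_k+q_kb_k.$$

On a quadratic, $q_k$ is the exact steplength. For $t>0$, define

$$p_k(t)=g_k^T(B_k+tJ_k)^{-1}g_k,\qquad p_k^+(t)=g_{k+1}^T(B_{k+1}+tJ_k)^{-1}g_{k+1}.$$

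Since $0<p_k(t)<b_k$, there is a unique $u_k(t)>0$ such that

$$p_k(t)=b_k\,\frac{u_k(t)}{u_k(t)+t}. \tag{8}$$

One may regard $u_k(t)$ as the eigenvalue of $J_k^{-1}B_k$ that the gradient sees at scale $t$.

**Lemma 2.2** *Under (H1), $u_k(t)$ is nondecreasing in $t$ and tends to $q_k$ as $t\downarrow0$. Furthermore,*

$$\frac{\det(B_{k+1}+tJ_k)}{\det(B_k+tJ_k)}=\frac{1+t}{u_k(t)+t}, \tag{9}$$

$$p_k^+(t)=b_k\,\frac{u_k(t)-q_k}{t}+\frac{\omega_k}{1+t}. \tag{10}$$

*Proof* The update (1) and these quantities are invariant under linear changes of variables. We may therefore assume that $J_k=I$ and $y_k=s_k$. Dropping the index $k$, we have

$$B_{k+1}=\hat B+\frac{ss^T}{\|s\|^2},\qquad\hat B=B-\frac{gg^T}{b},\qquad\hat Bs=0. \tag{11}$$

Thus $\hat B$ and $B_{k+1}$ agree on $s^\perp$, where they are positive definite. Their eigenvalues along $s$ are $0$ and $1$. The rank-one formulas for the determinant and the inverse give

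$$\frac{\det(\hat B+tI)}{\det(B+tI)}=1-\frac{p(t)}b=\frac t{u(t)+t},\qquad g^T(\hat B+tI)^{-1}g=\frac{p(t)}{1-p(t)/b}=\frac{b\,u(t)}t.$$

Multiplying the first identity by $(1+t)/t$ proves (9).

The vectors $g$ and $g_{k+1}=g+s$ have the same component $\hat g$ in $s^\perp$. Their squared components along $s$ are $qb$ and $\omega$. Hence

$$t\,\hat g^T(\hat B+tI)^{-1}\hat g=b\,(u(t)-q),$$

and (10) follows. The left side is nondecreasing in $t$ and vanishes as $t\downarrow0$. ■

We measure the motion of the Hessian by the length $\ell_k=\int_0^1\|s_k\|_{x_k+\xi s_k}\,d\xi$.

**Lemma 2.3** *Suppose that (H1) and (H2) hold.*

(a) *If each of $X$ and $X'$ is either $J_k$ or a Hessian on the segment $[x_k,x_{k+1}]$, then $X\preceq e^{2\ell_k}X'$.*

(b) *$\ell_k\le3\beta_k+\sqrt{3\beta_k}$.*

(c) *For $P\succeq0$ and $X\in\{G_k,G_{k+1}\}$, we have $|\ln\det(P+J_k)-\ln\det(P+X)|\le2\nu\ell_k$.*

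*Proof* Write $G(\xi)=G(x_k+\xi s_k)$, $r(\xi)=\|s_k\|_{x_k+\xi s_k}$ and $\Lambda(\xi)=\int_0^\xi r$. Integrating (3) gives $G(\xi')\preceq e^{2|\Lambda(\xi')-\Lambda(\xi)|}G(\xi)$. Averaging proves (a).

The same inequality gives $r(\xi)\ge r(\xi')e^{\Lambda(\xi)-\Lambda(\xi')}$ for $\xi'\ge\xi$. Integration in $\xi'$ yields $(1-\xi)r(\xi)\ge1-e^{\Lambda(\xi)-\ell_k}$. By Taylor's formula,

$$\beta_k=\int_0^1(1-\xi)r(\xi)^2d\xi\ge\ell_k-1+e^{-\ell_k}\ge\tfrac13\min\{\ell_k,\ell_k^2\},$$

which proves (b).

For (c), take $X=G_k$; the other case follows by reversing the segment. By (H2), the derivative of $\ln\det(P+G(\xi))$ has modulus at most $2\nu r(\xi)$. Concavity of $\ln\det$ then gives $\ln\det(P+J_k)\ge\ln\det(P+G_k)-2\nu\ell_k$.

For the opposite bound, let $[\cdot]_+$ denote the positive part of a symmetric matrix, and set

$$S=G^{1/2}\big[G^{-1/2}G'G^{-1/2}\big]_+G^{1/2},\qquad Y(\xi)=G_k+\int_0^\xi S.$$

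Since $S\succeq0$ and $S\succeq G'$, we have $Y(1)\succeq Y(\xi)\succeq G(\xi)$. Thus $Y(1)\succeq J_k$, and

$$\frac d{d\xi}\ln\det(P+Y)=\mathrm{tr}\big((P+Y)^{-1}S\big)\le\mathrm{tr}(G^{-1}S)\le2\nu r.$$

Integration completes the proof. ■

## 3. Global convergence

Our potential is built from the function

$$h(\mu)=3\ln\frac{\mu+2}3-2\ln\frac{\mu+1}2,\qquad h'(\mu)=\frac{\mu-1}{(\mu+1)(\mu+2)}.$$

It has a unique, nondegenerate minimum $h(1)=0$, and

$$h(\mu)\le\ln\tfrac{32}{27}\ \ (0<\mu\le1),\qquad h(\mu)\le\ln\mu\ \ (\mu\ge1),\qquad1+\mu\le7e^{h(\mu)}. \tag{12}$$

If $\mu_1,\dots,\mu_n$ are the eigenvalues of $X^{-1}B$, let

$$\Psi(B,X)=\sum_ih(\mu_i)=3\ln\det(B+2X)-2\ln\det(B+X)-\ln\det X+n\ln\tfrac4{27}.$$

Put $\Psi_k=\Psi(B_k,G_k)$ and $\psi_k=\Psi(B_k,J_k)-\Psi(B_{k+1},J_k)$. The potential of [4] is unbounded as $B$ approaches a singular matrix, but $\Psi$ is not.

**Lemma 3.1** *Under (H1) and (H2),*

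$$\psi_k=h(u_k(1))+3\ln\frac{u_k(2)+2}{u_k(1)+2}\ge\max\{h(u_k(1)),\,h(u_k(2))\}\ge0, \tag{13}$$

$$\Psi_{k+1}\le\Psi_k-\psi_k+24\nu\ell_k. \tag{14}$$

*Proof* By (9), $\psi_k=3\ln\frac{u_k(2)+2}3-2\ln\frac{u_k(1)+1}2$. Since $u_k(1)\le u_k(2)$, this gives (13). By Lemma 2.3(c), exchanging $J_k$ for $G_k$ or $G_{k+1}$ changes $\Psi(B,\cdot)$ by at most $12\nu\ell_k$. This gives (14). ■

A small $\psi_k$ does not by itself imply a good step, since $q_k$ may be tiny while $u_k(1)$ and $u_k(2)$ are close to one. We therefore consider two iterations together. Set $D_{-1}=D_0$, $p_k=p_k(1)$ and

$$\delta_k=\psi_k+\psi_{k+1}+\ell_k+\ell_{k+1},\qquad w_k=\tfrac12(D_{k-1}+D_k)-f_k,\qquad W_k=w_k+p_k.$$

**Lemma 3.2** *Under (H1) and (H2),*

$$W_{k+1}\le\exp(C\delta_k-c)\,W_k. \tag{15}$$

*If $\eta=0$, then also*

$$p_{k+1}\le C\delta_ke^{6\delta_k}p_k. \tag{16}$$

*Proof* We omit the index $k$ where no confusion arises, and put $V=D_k-f_k+p_k\le W_k$. By Lemma 2.3(a) and Taylor's formula,

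$$e^{-2\delta}\le\frac{p_{k+1}(t)}{p^+(t)}\le e^{2\delta},\qquad e^{-2\delta}\le\frac{2\beta}z\le e^{2\delta}. \tag{17}$$

Identity (10) at $t=1$ reads

$$p^+(1)=b\,u(1)-\tfrac12qb+\tfrac12z-\alpha b. \tag{18}$$

*Step 1: a bound for every iteration.* Since $u(1)\ge q$, (8) gives $p_k\ge\frac12b\min\{1,q\}$. Using $\alpha\le1$ and (17),

$$f_k-f_{k+1}\le\alpha b-\frac{e^{-2\delta}\alpha^2b}{2q}\le\min\{b,\tfrac12e^{2\delta}qb\}\le2e^{2\delta}p_k.$$

Hence $w_{k+1}\le D_k-f_{k+1}\le2e^{2\delta}V$. By (6), $\beta\le D_k-f_k+\alpha b\le Ce^{2\delta}V$. By (8), (12) and (13), $b\,u(1)=(1+u(1))p_k\le7e^\delta p_k$. Combining these bounds with (17) and (18), we obtain

$$z\le Ce^{4\delta}V,\qquad W_{k+1}\le Ce^{6\delta}V. \tag{19}$$

Note that $V=p_k$ when $\eta=0$. Thus (19) proves both claims when $\delta$ exceeds any fixed threshold $\bar\delta>0$. From now on let $\delta\le\bar\delta$, where $\bar\delta$ is sufficiently small in terms of $\sigma,\rho,\eta$, and put $\theta=\sqrt\delta$.

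*Step 2: the next iteration controls $q$.* For $t=1,2$, (13) gives

$$u(t)=1+O(\theta),\qquad u_{k+1}(t)=1+O(\theta),\qquad u(2)-u(1)=O(\theta^2).$$

By (8), $p_k=(\frac12+O(\theta))b$, so $b=O(V)$. By (8) at index $k+1$ and (17), both $2p^+(1)$ and $3p^+(2)$ equal $(1+O(\theta))b_{k+1}$. Their difference is therefore $O(\theta)p^+(1)$. When this difference is computed from (10), the term $\omega$ cancels, and with it all dependence on the steplength:

$$2p^+(1)-3p^+(2)=\tfrac12b\,(u(1)-q)-\tfrac32b\,(u(2)-u(1)).$$

Consequently,

$$b\,(u(1)-q)=O(\theta)\,p^+(1)+O(\theta^2)\,b. \tag{20}$$

By (17) and (19), $p^+(1)$ and $z$ are $O(V)$. Hence

$$b\,|1-q|=O(\theta)V. \tag{21}$$

In (18) we now have $b\,u(1)-\frac12qb=p_k+O(\theta)V$. By (17), also $\frac12z-\alpha b=f_{k+1}-f_k+O(\theta)V$. Thus $p_{k+1}-f_{k+1}=p_k-f_k+O(\theta)V$, which gives

$$W_{k+1}=W_k-\tfrac12(D_{k-1}-D_{k+1})+O(\theta)W_k. \tag{22}$$

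*Step 3: the case $D_k-f_k\le p_k$.* Here $V\le2b$, so $q=1+O(\theta)$ by (21). We claim that $\alpha=1$. Otherwise the trial $\alpha'=\alpha/\rho\le1$ was rejected. Lemma 2.3(a) gives

$$\|\alpha'd\|_{x_k}\le e^{\ell}\ell/\rho=O(\theta),\qquad\|\alpha'd\|_{x_k}^2\le e^{2\ell}\alpha'^2b/q.$$

By (4), $f(x_k+\alpha'd)\le f_k-(\frac12-O(\theta))\alpha'b$. Since $\sigma<\frac12$, this contradicts Lemma 2.1.

It follows that $\omega=b(1-q)^2/q=O(\theta^2)b$. By (10) and (20), $p^+(1)=O(\theta)p^+(1)+O(\theta^2)b$. Hence $p_{k+1}\le C\delta p_k$. This proves (16), because $\eta=0$ implies $D_k=f_k$.

*Step 4: contraction.* If $w_k<p_k$, then Step 3 applies, and (6) gives $D_k-D_{k+1}\ge cb\ge cW_k/2$. If $w_k\ge p_k$, then $k\ge1$, and (6) gives

$$D_{k-1}-D_k\ge(1-\eta)(D_{k-1}-f_k)\ge(1-\eta)W_k/2.$$

In both cases (22) yields $W_{k+1}\le e^{-c}W_k$ for small $\bar\delta$. This proves (15). ■

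**Theorem 3.3** *Suppose that (H1) and (H2) hold. For any $x_0$ in the domain and any $B_0\succ0$, let*

$$N=1+\Psi(B_0,G_0)+\nu^2\Delta,\qquad\Delta=f_0-f_*.$$

*Then the iterates of Algorithm 2.1 satisfy*

$$\lambda_K^2\le\exp(CN-cK)\,\lambda_0^2\qquad\text{for all }K\ge0.$$

*Proof* We may assume that $g_K\ne0$. Let $T_K=\Psi_0+\nu\sum_{k\le K}\ell_k$. By Lemma 2.3(b), (7) and the Cauchy–Schwarz inequality,

$$T_K\le\Psi_0+C\nu\big(\Delta+\sqrt{(K+1)\Delta}\big)\le C\big(N+\sqrt{NK}\big). \tag{23}$$

Summing (14) and using $\Psi\ge0$ gives

$$\Psi_K\le CT_K,\qquad\sum_{k<K}\delta_k\le CT_K. \tag{24}$$

By (12), $B_K+G_K\preceq7e^{\Psi_K}G_K$. With Lemma 2.3(a), this yields

$$\lambda_K^2\le7e^{\Psi_K+2\ell_K}p_K,\qquad W_0=p_0\le e^{2\ell_0}\lambda_0^2. \tag{25}$$

Multiplying the inequalities (15), we obtain $\lambda_K^2\le7\exp(CT_K-cK)\lambda_0^2$. The result follows from (23), since $C\sqrt{NK}\le cK/2+C^2N/(2c)$. ■

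**Corollary 3.4** *Suppose that (H1) holds, $0\prec B_0\preceq G_0$ and $0<\epsilon\le\frac14$. Then $f_k-f_*\le\epsilon$ whenever*

$$k\ge C\big(n+n^2\Delta+\ln(1/\epsilon)\big).$$

*For the barrier functions of Remark 1, $n^2\Delta$ may be replaced by $n\Delta$.*

*Proof* By (12), $\Psi_0\le n$. The first inequality in (5) gives $\lambda_0^2\le4\Delta+4\Delta^2$. Hence, for any $B_0$,

$$\nu^2\lambda_0^2\le8N^2. \tag{26}$$

Now apply Theorem 3.3, Remark 1 and the second inequality in (5). ■

Thus one iteration bound serves for all $B_0=\beta I$ with $0<\beta\le\lambda_{\min}(G_0)$, however small $\beta$ is. For other initial matrices, (12) shows that only the eigenvalues of $G_0^{-1}B_0$ above one add to the bound, each through its logarithm.

## 4. Convergence rate analysis

We first show that, for the monotone rule, the start of superlinear convergence is governed by the same number $N$.

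**Theorem 4.1** *Under the assumptions of Theorem 3.3, let $\eta=0$. Then*

$$\lambda_K^2\le\left(\frac{CN}K\right)^K\lambda_0^2\qquad\text{for all }K\ge N.$$

*Proof* By Theorem 3.3 and (26), there is an integer $K_1\le CN$ such that $\nu^2\lambda_k^2\le\frac14e^{-c(k-K_1)}$ for $k\ge K_1$. For these $k$, monotonicity, (5) and (6) give $\beta_k\le\alpha_kb_k\le2\lambda_k^2/\sigma$. By Lemma 2.3(b), $\nu\sum_{k\ge K_1}\ell_k\le C$. Together with (23) at $K_1$, this shows that $T_K\le CN$ for every $K$.

Multiply the inequalities (16), and use (24), (25) and the arithmetic–geometric mean inequality. This gives $\lambda_K^2\le7e^{CN}(CN/K)^K\lambda_0^2$. For $K\ge N$, the factor $7e^{CN}$ is absorbed by enlarging $C$. ■

*Remark 2* Multiplying $f$ and $B_0$ by a constant, and dividing $\gamma_k$ by it, leaves the iterates unchanged. For a strictly convex quadratic we may thus take $\nu=1$ and $\Delta\le1$. If $B_0\preceq G$, then $N\le n+2$.

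Similarly, if $f\in C^3$ is $\mu$-strongly convex with $M$-Lipschitz Hessian, then $M^2f/(4\mu^3)$ satisfies (H1). For $B_0\preceq\mu I$ we obtain $N=O(n+n^2C_0^2)$, in the notation of Section 1. Unlike the quantity $N'$ of [10], this does not involve $L$. It can exceed $N'$ when $nC_0$ is large.

For the rest of this section, $f$ is a quadratic with Hessian $A\succ0$, and $\eta\in[0,1)$ is arbitrary. Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $B_0^{-1}A$, and set $a_{n+1}=1$. Fix $m\in\{0,\dots,n\}$ and put

$$\tau=\min\{1,1/a_{m+1}\},\qquad\Gamma=\max\{1,1/a_n\},\qquad\kappa_m=\frac\Gamma\tau=\frac{\max\{1,a_{m+1}\}}{\min\{1,a_n\}}.$$

In the proofs we use coordinates in which $f(x)=\frac12\|x\|^2$. Then $g_k=x_k$, $J_k=I$ and $p_k^+(t)=p_{k+1}(t)$. We need three elementary facts. With eigenvalues $\mu_i$ in increasing order,

$$B_k\preceq\Gamma I,\qquad\mu_i(B_k)\le\mu_{i+k}(B_0)\ \ (i\le n-k),\qquad\alpha_k\ge\min\{1,\rho q_k\}. \tag{27}$$

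The first follows from (11) by induction and goes back to Fletcher [6]. The second is Weyl's inequality, since $B_k$ is bounded above by $B_0$ plus a matrix of rank at most $k$. The third holds because every $\alpha\le q_k$ satisfies the Armijo condition.

Let $R=48^3$ and $t=\tau/R$. We call an index $k$ *useful* if $q_k>t$ or $z_k>b_k$.

**Lemma 4.2** *If $K\ge3m$, then at least $\frac23(K-3m)-1$ of the indices $0,\dots,K-1$ are useful.*

*Proof* Define

$$Z_k=\frac{u_k(\tau)+\tau}{u_k(t)+t}\ge1,\qquad\Phi(B)=\frac{\det(B+\tau I)}{\det(B+tI)}.$$

The function $(\mu+\tau)/(\mu+t)$ is decreasing, lies in $[1,R]$, and is at most $2$ for $\mu\ge\tau$. At most $m$ eigenvalues of $B_0$ are below $\tau$. Hence (27) gives $\Phi(B_0)/\Phi(B_K)\le R^m2^K$. By (9),

$$\prod_{k<K}Z_k=\left(\frac{1+\tau}{1+t}\right)^K\frac{\Phi(B_0)}{\Phi(B_K)}\le R^m4^K. \tag{28}$$

Suppose that $k\le K-2$ is not useful. Then $q_k\le t\le1$ and $z_k\le b_k$, so $\omega_k\le b_k$. By (10),

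$$b_k\frac{u_k(t)+t}t\le p_{k+1}(t)+2b_k,$$

$$b_k\frac{u_k(\tau)+\tau}\tau\ge\max\{b_k,\,p_{k+1}(\tau)\}\ge\frac{p_{k+1}(\tau)+2b_k}3.$$

Now use $p_{k+1}(\tau)\le p_{k+1}(t)$, followed by (8) and the monotonicity of $u_{k+1}$:

$$Z_k\ge\frac R3\,\frac{p_{k+1}(\tau)}{p_{k+1}(t)}=\frac R3\,\frac{u_{k+1}(\tau)}{u_{k+1}(t)}\,\frac1{Z_{k+1}}\ge\frac R{3Z_{k+1}}.$$

If there are $K'$ such indices, then (28) gives $(R/3)^{K'}\le R^{2m}16^K$. Let $\zeta=\ln(48^2)/\ln(R/3)\ge\frac23$. Since $R/3=16\cdot48^2$, we get $K'\le3\zeta m+(1-\zeta)K$. The number of useful indices is therefore at least $K-1-K'\ge\zeta(K-3m)-1$. ■

**Lemma 4.3** *For every $j\ge0$,*

$$\sum_{k\ge j,\ k\text{ useful}}(D_k-f_*)\le C\sqrt{\kappa_m}\,(D_j-f_*).$$

*Proof* In our coordinates $f_*=0$ and $z_k=2\beta_k$. Put $E_k=\alpha_kb_k+z_k$. By (7), $\sum_{k\ge j}E_k\le CD_j$. For useful $k$, (27) gives $E_k\ge\rho tb_k$. Thus

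$$\sum_{k\ge j,\ k\text{ useful}}b_k\le CD_j/\tau. \tag{29}$$

Let $r_k=x_k^TB_kx_k$. Since $\hat Bs_k=0$, (11) gives

$$r_{k+1}=r_k-\frac{4f_k^2}{b_k}+\omega_k,\qquad\omega_k\le z_k+q_kb_k.$$

If $q_k\le2$, then $q_kb_k\le2\alpha_kb_k/\rho$ by (27). If $q_k>2$, then $q_kb_k\le\|g_k\|^2=2f_k$ implies $q_kb_k\le4f_k^2/(q_kb_k)\le2f_k^2/b_k$. In both cases $r_{k+1}\le r_k-2f_k^2/b_k+CE_k$. Since $r_j\le2\Gamma D_j$ and $r_k\ge0$,

$$\sum_{k\ge j}f_k^2/b_k\le C\Gamma D_j. \tag{30}$$

By (29), (30) and the Cauchy–Schwarz inequality, the sum of $f_k$ over useful $k\ge j$ is at most $C\sqrt{\kappa_m}D_j$. Finally, $D_j-f_j\le D_j$, and (6) gives $D_k-f_k\le(D_{k-1}-D_k)/(1-\eta)$ for $k>j$. Hence $\sum_{k\ge j}(D_k-f_k)\le CD_j$. ■

**Theorem 4.4** *Let $f$ be a quadratic with Hessian $A\succ0$, and let $B_0\succ0$ be arbitrary. For every $m\in\{0,\dots,n\}$ and $K\ge3m$, Algorithm 2.1 satisfies*

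$$f_K-f_*\le4\exp\left(-c\,\frac{K-3m}{\sqrt{\kappa_m}}\right)(f_0-f_*). \tag{31}$$

*In particular, if $B_0\preceq A$, then $f_K-f_*\le\epsilon(f_0-f_*)$ for $0<\epsilon<1$ and all $K\ge3n+C\ln(4/\epsilon)$.*

*Proof* Let $Q=\lceil2C\sqrt{\kappa_m}\rceil$, with $C$ from Lemma 4.3. The sequence $D_k-f_*$ is nonincreasing, so that lemma shows that it is at least halved over any interval containing $Q$ useful indices. By Lemma 4.2, it is halved at least $2(K-3m)/(3Q)-2$ times by iteration $K$. Since $f_K\le D_K$, (31) follows. If $B_0\preceq A$, then $\kappa_n=1$. ■

For $m<n$, the classical conjugate gradient bound [3] has the factor $4\exp\big(-4(K-m)\sqrt{a_n/a_{m+1}}\big)$. When $a_n\le1\le a_{m+1}$, (31) is this bound up to the constants in the exponent. An accelerated rate for BFGS with Wolfe steps, on a class of linear-predictor objectives, is reported in [19], and we claim no priority for a square-root rate as such. The new feature of (31) is that $a_1,\dots,a_m$ do not occur in it.

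*Remark 3* The term of order $n$ is necessary. As in [5], take $f(x)=\frac12\sum_{i=1}^n(x^{(i)}-x^{(i+1)}-1)^2$ with $x^{(n+1)}=0$, and let $x_0=0$ and $B_0=\beta I$. Since $d_k\in\mathrm{span}\{g_0,\dots,g_k\}$, only the first $k$ coordinates of $x_k$ can be nonzero. Thus $f_k-f_*\ge(1-k/n)(f_0-f_*)$ for every $\beta>0$.

*Remark 4* The condition $B_0\preceq G_0$ cannot be dropped from Corollary 3.4. The following computation is essentially Powell's [16]. Let $f(x)=\frac12\|x\|^2$ on $\mathbf R^2$ and $B_k^{-1}=I-(1-\varepsilon_k)v_kv_k^T$, with $\|v_k\|=1$ and $0<\varepsilon_k<1$. Write $\chi_k\varepsilon_k$ for the squared tangent of the angle between $g_k$ and $v_k$. The unit step is accepted, $B_{k+1}^{-1}$ has the same form, and

$$\varepsilon_{k+1}=\frac{\varepsilon_k(1+\chi_k)}{\chi_k+\varepsilon_k},\qquad\chi_{k+1}=\frac{\chi_k+\varepsilon_k}{\chi_k(1+\chi_k)},\qquad\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{1-\varepsilon_k}{\sqrt{1+\chi_k\varepsilon_k}}.$$

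Start with $\chi_0=1$. While $\varepsilon_k\le\frac14$, we have $\chi_k\in[\frac12,1]$, $\varepsilon_{k+1}\le3\varepsilon_k$ and $\|g_{k+1}\|\ge(1-2\varepsilon_k)\|g_k\|$. Hence $\|g_k\|\ge\frac12\|g_0\|$ as long as $3^k\varepsilon_0\le\frac12$. As $\varepsilon_0\to0$, this takes a number of iterations proportional to $\Psi_0$.

## 5. Function evaluations and the reported numerical results

The log-determinant has disappeared from the iteration count, but it reappears in the number of rejected trial steps.

**Proposition 5.1** *Let $f$ be a quadratic with Hessian $A\succeq B_0\succ0$. The first $K$ iterations of Algorithm 2.1 reject at most $K+\mathcal L_K$ trial steps, where*

$$\mathcal L_K=\frac1{\ln(1/\rho)}\sum_{i\le\min\{K,n\}}\ln a_i.$$

*Proof* Here $\Gamma=1$, so (27) gives $q_k\le1$ and $\alpha_k\ge\rho q_k$. Iteration $k$ therefore rejects at most $1+\ln(1/q_k)/\ln(1/\rho)$ trials. Letting $t\downarrow0$ in (9) gives $\prod_{k<K}q_k^{-1}=\det B_K/\det B_0$. By the first two facts in (27), this ratio is at most $\prod_{i\le\min\{K,n\}}a_i$. ■

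Some dependence on conditioning is unavoidable here. For $n=1$, the first search rejects every $\alpha\ge2/a_1$.

We have run no new experiments. The table compares $\mathcal L_K$ with the counts in [1] for two quadratics from [2]. Their Hessians are $\mathrm{diag}(2i^2)$ for POWER and $\mathrm{diag}(i)$ for QF1, with $n=1000$, $B_0=I$ and $\rho=0.618$. The symbols $n_i$ and $n_f$ denote the reported numbers of iterations and function evaluations.

| Problem | $\kappa$ | Rule | $n_i$ | $n_f-n_i$ | $\mathcal L_{n_i}$ |
|---|---|---|---|---|---|
| POWER | $10^6$ | [20] | 1011 | 24,879 | 26,009 |
| POWER | $10^6$ | [1] | 1010 | 25,171 | 26,009 |
| QF1 | $10^3$ | [20] | 1016 | 10,024 | 12,285 |
| QF1 | $10^3$ | [1] | 358 | 3,926 | 4,986 |

The iteration counts stay near or below $n$, while the rejected trials follow $\mathcal L_K$. The comparison is only illustrative. Our results assume exact arithmetic, our constants are not optimized, and [1] does not report its value of $\gamma$.

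## 6. Conclusions

For a standard self-concordant function with positive definite Hessian, BFGS started below the Hessian needs a number of iterations bounded in terms of the dimension, the initial gap, the accuracy and the line search parameters alone. This holds for monotone and averaged nonmonotone backtracking, without a Wolfe condition, restarts or assumptions on the matrices $B_k$ for $k\ge1$. On strictly convex quadratics, each large outlying eigenvalue delays the convergence bound by three iterations, regardless of its size.

We do not claim that the term $\nu^2\Delta$ is optimal. The superlinear bound is proved only for the monotone rule, and the count of function evaluations only for quadratics.
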